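# Compressive Sensing with a Short Chaotic Seed: the Gaussian Phase Transition from Moments of Logarithmic Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yu, Barbot, Zheng and Sun filled a sensing matrix with one orbit of the Logistic map, so that only an initial state is stored, and observed that it performs like a Gaussian matrix. We prove this for periodic orbits specified by $O(\log^2N)$ random bits, where $N$ is the signal length, and for every fixed sampling distance, including 1. When the sparsity and the number of noiseless measurements are proportional to $N$, $\ell_1$ minimization has exactly the Donoho–Tanner threshold for each fixed real signal. For arbitrary sparsity $s$, $O(s\log(eN/s))$ measurements suffice. Both results follow from a universality theorem. It covers every random matrix whose moments up to order $C\log N$ agree with those of the ideal chaotic matrix, or of a matrix with i.i.d. standardized entries that are bounded or Gaussian. For Gaussian moments, the order $\log N$ is also necessary. The guarantees hold signal by signal, and the Restricted Isometry Property is not claimed.**

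***Index Terms*—Compressive Sensing, Logistic Map, Phase Transition, Limited Independence.**

## I. INTRODUCTION

Compressive Sensing reconstructs a signal $v\in\mathbb R^N$ with $s$ nonzero entries from measurements $Xv$, where $X\in\mathbb R^{M\times N}$. Throughout, $S$ is the support of $v$ and $\sigma=\operatorname{sgn}(v)$.

**Definition 1.1:** The matrix $X$ *recovers* $v$ if $v$ is the unique solution of
$$\min |y|_1\quad\text{subject to}\quad Xy=Xv. \tag{1}$$

Recovery holds if the column submatrix $X_S$ is injective and the row space of $X$ contains a *certificate*: a vector equal to $\sigma$ on $S$, with all other entries less than 1 in modulus [12]. Let $M/N\to\delta$ and $s/N\to\rho$. With probability tending to one, a Gaussian matrix succeeds if $\delta>\psi(\rho)$ and fails if $\delta<\psi(\rho)$ [10], [3], where
$$\psi(\rho)=\min_{\alpha\ge0}\left\{\rho(1+\alpha^2)+(1-\rho)\,\mathbb E(|Z|-\alpha)_+^2\right\},\qquad Z\sim\mathcal N(0,1). \tag{2}$$

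Yu et al. [23] proposed to fill $X$ with a sampled orbit of the Logistic map, and their experiments show Gaussian performance. Their argument for the Restricted Isometry Property (RIP) treats nearly independent samples as independent. It also draws a real initial state, and at least $MN$ of its binary digits influence the matrix. It therefore remained open whether a short initial state gives Gaussian performance.

Related results form three groups. One group proves the threshold (2) for independent entries, such as Bayati et al. [4] and Oymak and Tropp [18]. A second group treats structured matrices, following the experiments of [17]. Dudeja et al. [11] handle strongly convex estimators with random column signs, and Chen et al. [8] obtain (2) for signals with random support and signs. Both groups use at least order $N$ random bits, in the matrix or in the signal.

A third group saves randomness without locating the threshold. Rao [19] obtains RIP with optimally many rows from $O(s\log(N/s)\log s)$ bits, and Kümmerle and Mixon [15] give explicit matrices for $s=M^{2/3-o(1)}$. For a fixed signal, Clum and Mixon [9] use $s\operatorname{polylog}N$ rows and $s^{\epsilon}\operatorname{polylog}N$ bits. They ask whether $\ell_1$ recovery is possible with order $\log^2s$ bits.

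The main contribution of this paper is that moments of order $O(\log N)$ already force both sides of the threshold (2), for every fixed signal. This applies to the matrix of [23] started at a periodic point described by $O(\log^2N)$ bits. The same matrix needs only $O(s\log(eN/s))$ rows at any sparsity. For noiseless real signals with $s\ge N^{c}$, this is the amount of randomness asked for in [9].

The difficulty is exactness. An approximate certificate is usually repaired through a union bound over exponentially many sets of columns, which so few moments cannot support. We instead construct the certificate, up to a negligible error, as a polynomial of degree $O(\log N)$ in the entries.

Section II gives the statistical properties of the sequence. Section III states and proves the recovery theorems. Section IV shows that the order $\log N$ is necessary, and Section V concludes.

Single bars denote deterministic norms: $|\cdot|_q$ is the $\ell_q$ norm, $|\cdot|$ is the Euclidean or operator norm, and $|\cdot|_{2\to q}$ is the norm from $\ell_2$ to $\ell_q$. Double bars denote moments, $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. Restrictions such as $y_S$ are extended by zero when needed. Constants $c,C>0$ do not depend on $N$, which is large.

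## II. CHAOTIC SEQUENCE AND ITS MOMENTS

The Logistic map $z_{n+1}=4z_n(1-z_n)$ has orbits $z_n=\sin^2(\pi2^n\theta)$. Fix a sampling distance $d\ge1$, and put $b=2^d$ and
$$x_n=\sqrt2\,(1-2z_{dn})=\sqrt2\cos(2\pi b^n\theta). \tag{3}$$
As in [23], matrices are filled column by column. With $M$ rows, entry $(i,j)$ has *position* $i+Mj$, counting from zero.

A *source* is one of the following stationary sequences:

- the sequence (3) with $\theta$ uniform on $[0,1)$;
- an i.i.d. sequence of mean zero and variance one, either bounded or Gaussian.

An *array* is a matrix filled with a concatenation of independent segments of the source. The *ideal matrix* is the $M\times N$ array made of one segment. A *split array* uses one segment per column.

### A. Correlations

The first lemma extends [23, Lemma 2.1] to any number of samples.

**Lemma 2.1:** The entries of an array are centered and orthonormal. Suppose that $k$ entries, with repetitions allowed, form two groups, one at positions at most $n$ and one at positions at least $n+w$, where $2^w\ge k$. Then the expectation of their product factors over the groups. A joint cumulant of $k$ entries is at most $(Ck)^{Ck}$ in modulus, and vanishes unless their positions are within distance $k^2$ of each other.

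*Proof:* Only the chaotic source needs attention. Expanding the cosines gives
$$\mathbb E\prod_{t=1}^kx_{n_t}=2^{-k/2}\,\#\Big\{\epsilon\in\{\pm1\}^k:\ \sum_t\epsilon_tb^{n_t}=0\Big\}, \tag{4}$$
which proves the first claim. If both groups are nonempty, the first contributes less than $b^{n+w}$ in modulus to the sum, and the second contributes a multiple of $b^{n+w}$. So the sum vanishes exactly when both parts do. Every subproduct factors in the same way, hence a cumulant vanishes across such a gap. The size bound follows from the moment–cumulant formula. ∎

### B. Periodic orbits

**Definition 2.2:** A random matrix *matches the ideal matrix to order $D$* if every polynomial of degree at most $D$ in the entries has the same expectation for both.

Take $\theta=a/\mathfrak p$, with $\mathfrak p$ a prime and $a$ uniform in $\{0,\dots,\mathfrak p-1\}$. The orbit is then generated exactly by doubling $a$ modulo $\mathfrak p$. The next lemma is an integer analogue of a small-bias construction in [2].

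**Lemma 2.3:** For all but $(2MN+1)^D(dMN+D)$ primes $\mathfrak p$, the matrix filled with this orbit matches the ideal chaotic matrix to order $D$.

*Proof:* Averaging over $a$ gives (4) with equality replaced by congruence modulo $\mathfrak p$. The counts agree unless $\mathfrak p$ divides a nonzero sum of at most $D$ terms $\pm b^n$ with $n<MN$. There are at most $(2MN+1)^D$ such sums, and each has at most $dMN+D$ prime factors. ∎

### C. Concentration

**Lemma 2.4:** If $\xi$ is the vector of entries of an array and $F$ is convex and 1-Lipschitz, then $\Pr[|F(\xi)-\mathbb EF(\xi)|>u]\le2e^{-cu^2}$.

*Proof:* This is classical for the i.i.d. sources. For a chaotic segment, use the independent base-$b$ digits $\beta_l$ of $\theta$, counting the tail at the end of the segment as one coordinate. Changing $\beta_{n+k}$, $k\ge1$, changes $x_n$ by at most $9b^{1-k}$, and earlier digits have no effect. If $y$ is a subgradient of $F$ at $\xi(\beta)$, then
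$$F(\xi(\beta))-F(\xi(\beta'))\le\sum_l\Big(9\sum_{n<l}|y_n|b^{1-l+n}\Big)\mathbf 1_{\beta_l\ne\beta'_l}.$$
The coefficients depend only on $\beta$ and have Euclidean norm at most 18. This remains true for several segments. Talagrand's convex distance inequality [20] gives the claim. ∎

We use two cited inequalities. First, for a centered vector satisfying Lemma 2.4, Adamczak [1] proves, with $|\cdot|_F$ the Frobenius norm,
$$\Pr\left[|\xi^TQ\xi-\mathbb E\xi^TQ\xi|>u\right]\le2\exp\left(-c\min\{u^2/|Q|_F^2,\ u/|Q|\}\right). \tag{5}$$
Second, call $\xi$ *sub-gaussian* if $\Pr[|\langle y,\xi\rangle|>u]\le2e^{-cu^2}$ for all unit $y$. For such $\xi$, a bounded set $\mathcal T$ and a standard Gaussian vector $\Gamma$, Talagrand's comparison inequality [21, Sec. 8.6] gives
$$\Big\|\sup_{y\in\mathcal T}|\langle y,\xi\rangle|\Big\|_p\le C\Big(\mathbb E\sup_{y\in\mathcal T}|\langle y,\Gamma\rangle|+\sqrt p\,\sup_{y\in\mathcal T}|y|\Big). \tag{6}$$

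### D. Singular values

**Lemma 2.5:** Let $Y$ be an array with side lengths $n'\le n''\le N$. Let $G$ be its $n'\times n'$ Gram matrix divided by $n''$.

(a) $\|G-I\|_p\le C\big(\sqrt{(n'+p)/n''}+(n'+p)/n''\big)$.

(b) Suppose that $n'/N$ and $n''/N$ have distinct positive limits. There is $\vartheta<1$, depending only on these limits, such that $\|I-G/5\|_{K\log N}\le\vartheta$ for each fixed $K$ and all large $N$.

*Proof:* For (a), apply (5) to $y^TGy$ for all $y$ in a $1/4$-net of the unit sphere, of size at most $9^{n'}$.

For (b), we show that the singular values lie within $o(\sqrt N)$ of $[\sqrt{n''}-\sqrt{n'},\sqrt{n''}+\sqrt{n'}]$, except with probability $e^{-\log^2N}$. This suffices, since the exceptional event contributes $o(1)$ to the norm by (a) and Cauchy–Schwarz. For a Gaussian matrix the statement is classical [12].

For the other sources we use the spectrum universality theorem of [7]. Let $\mathsf Z=\mathsf Z_0+\sum_{i\ge1}\mathsf Z_i$ be a sum of symmetric $k\times k$ matrices, where $\mathsf Z_0$ is deterministic and the others are independent, centered and of norm at most $R$. With probability at least $1-ke^{-t}$, its spectrum is within Hausdorff distance
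$$C(\mathsf v_*t^{1/2}+R^{1/3}\mathsf v^{2/3}t^{2/3}+Rt)$$
of that of the Gaussian matrix with the same mean and covariance. Here $\mathsf v^2=|\mathbb E(\mathsf Z-\mathsf Z_0)^2|$ and $\mathsf v_*^2=\sup_{|y|=|y'|=1}\mathbb E\langle y,(\mathsf Z-\mathsf Z_0)y'\rangle^2$.

Put $w=\lceil2\log_2N\rceil$, and choose a prime $p_0\in[\log^3N,2\log^3N]$ not dividing the number of rows. Positions with residue in $[0,w)$ modulo $p_0$ form *short* intervals, and the others form *long* intervals. Write $Y=Y_{\rm long}+Y_{\rm short}$ accordingly.

The sample $x_n$ is determined to within $9N^{-2}$ by the digits $n+1,\dots,n+w$. These digit windows are disjoint for different intervals of the same type. Resample the later digits separately for each interval. This changes each of the two matrices by $O(1/N)$ in norm and makes its intervals independent, without changing their individual laws. An i.i.d. source needs no resampling.

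Let $V$ be either resulting matrix, divided by $\sqrt N$ and transposed if necessary to have $n'$ rows. The positive eigenvalues of
$$\mathsf Z=\begin{pmatrix}I&V\\V^T&-I\end{pmatrix}$$
are $\sqrt{1+s_i(V)^2}$, $i\le n'$, where the $s_i$ are the singular values. We have $\mathsf v\le1$, $\mathsf v_*\le2/\sqrt N$ and $R\le C\sqrt{p_0/N}$. With $t=\log^3N$, the extreme singular values of $V$ are thus within $o(1)$ of those of its Gaussian counterpart.

By the choice of $p_0$, each row and each column has $O(Nw/p_0)$ short positions. The Gaussian counterpart of $Y_{\rm short}$ has expected norm $O(\sqrt{Nw\log N/p_0})=o(\sqrt N)$, by the noncommutative Khintchine inequality [7, (1.2)]. Gaussian concentration gives the required probability. Hence both short parts are negligible, and the claim follows from the Gaussian case. ∎

## III. SHORT-SEED SENSING MATRIX

In the following statements the source and an exponent $\gamma>0$ are fixed, and $v$ is deterministic.

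**Theorem 3.1:** Let $\rho,\delta\in(0,1)$ with $\delta\ne\psi(\rho)$. There is a constant $C$ with the following property. Suppose that $M/N\to\delta$, $s/N\to\rho$, and $X$ matches the ideal matrix to order $C\log N$. Then for large $N$, with probability at least $1-N^{-\gamma}$:

1. if $\delta>\psi(\rho)$, then $X$ recovers $v$;
2. if $\delta<\psi(\rho)$, then $v$ is not a solution of (1).

**Theorem 3.2:** There is a constant $C$ with the following property for large $N$. If $s\ge1$, $Cs\log(eN/s)\le M\le N$, and $X$ matches the ideal matrix to order $C\log N$, then $X$ recovers $v$ with probability at least $1-N^{-\gamma}$.

**Corollary 3.3:** Fix $d\ge1$ and the parameters of either theorem, and let $L=\lceil C'\log^2N\rceil$ with $C'$ large enough. For all but a fraction $N^{-\gamma}$ of the $L$-bit primes $\mathfrak p$, the conclusion holds for the matrix filled with (3), where $\theta=a/\mathfrak p$ and $a$ is uniform. The exceptional primes do not depend on the signal.

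The corollary follows from Lemma 2.3, because there are at least $c2^L/L$ primes with $L$ bits. The theorems also apply to every matrix of $C\log N$-wise independent uniform signs.

**Remark 3.4:** The proof builds on several known ideas. Polynomial message passing and tree expansions are used for universality in [4], [22], and the convergence argument in Lemma 3.7 follows Bolthausen [6]. Proposition 3.8 combines the golfing scheme of Gross [14] with the iterative truncation of Lyubarskii and Vershynin [16]. The new step is to run this iteration on formal power series, so that its whole analysis needs only $O(\log N)$ moments.

### A. Tree polynomials

In this subsection and the next, $A=Y/\sqrt{M_0}$, where $Y$ is an $M_0\times N$ array and $M_0/N\to\delta\in(0,1)$.

Consider a rooted bipartite tree with row vertices and column vertices. A *labelling* $\ell$ assigns a row or column index to each vertex, not necessarily injectively, so each edge selects an entry of $A$. Given deterministic weights $|\kappa(\ell)|\le1$, the associated *tree sum* is the vector
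$$y_j=\sum_{\ell:\ \ell(\text{root})=j}\kappa(\ell)\prod_{\text{edges}}A_{\ell(\text{edge})}.$$
A *tree vector* is a linear combination of tree sums whose number, sizes and coefficients are bounded in $N$. It is *plain* if each weight is a product, over the column vertices, of functions of $\sigma_{\ell(\text{vertex})}$. Both classes are closed under entrywise products and under multiplication by $A$ and $A^T$.

**Lemma 3.5:** Let $y$ be a tree sum with $k\ge1$ edges, and $\bar y=N^{-1}\sum_jy_j$. For $p\ge2$,
$$\|\bar y-\mathbb E\bar y\|_p\le(pk)^{Ck}N^{-1/2}.$$
For fixed $k$, $\mathbb E\bar y$ is bounded and is within $O(N^{-1/2})$ of its value for a Gaussian array.

*Proof:* We may take $p$ even. Expand $\mathbb E(\bar y-\mathbb E\bar y)^p$ in cumulants. This gives a sum over partitions of the $pk$ edges of $p$ copies of the tree. Blocks have size at least two, and by centering every copy shares a block with another copy.

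Within each block, identify all row endpoints, and identify all column endpoints. The quotient graph has one edge per block and at most $p/2$ components. So it has at most $pk/2+p/2$ vertices. By Lemma 2.1, after one label is chosen in each class, each remaining vertex has $O((pk)^2)$ labels that can contribute. There are at most $(pk)^{pk}$ partitions, so the total is at most
$$(pk)^{Cpk}N^{-p-pk/2}N^{pk/2+p/2}.$$

For $\mathbb E\bar y$, the same count bounds a partition with $l$ blocks by $O(N^{l-k/2})$. Pairings give exactly the Gaussian value, and all other partitions have $l\le(k-1)/2$. ∎

Entries of tree vectors can have heavy tails. The next lemma expresses them through variables with light tails.

**Lemma 3.6:** Let $Y$ be split, and let $z\in\mathbb R^N$ be a plain tree vector. There are tree sums $h^1,\dots,h^J$ of bounded number and size, and polynomials $Q_N$ of bounded degree and coefficients, with the following property. For $j\notin S$ and $h_j=(h^1_j,\dots,h^J_j)$,
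$$\|z_j-Q_N(h_j)\|_2\to0,\qquad\|h^i_j\|_p\le C\sqrt p\quad(2\le p\le\log^2N).$$
The law of $(z_j,h_j)$ is the same for all $j\notin S$.

*Proof:* Group the labellings by the set of column vertices labelled $j$, called *pinned*, and cut the tree at these vertices. Since $z$ is plain, the sum factors over the pieces. In each piece the pinned vertices are leaves, and the other column labels differ from $j$.

A piece with one pinned leaf has the form $\sum_iA_{ij}u_i$, where $u$ is a tree sum not involving column $j$. By Lemmas 2.4 and 3.5, its $L^p$ norm is at most $C\sqrt{p/M_0}\,\|u\|_p\le C\sqrt p$. These pieces define the $h^i$.

Now take a piece with $k$ edges and at least two pinned leaves. Expand its moments as in Lemma 3.5, with all pinned vertices in one class. The quotient is connected, so the number of other classes is at most the number of blocks. Thus all fixed moments are bounded.

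We claim that its variance is $O(1/N)$. The variance involves only partitions that link two copies. A term larger than $O(1/N)$ needs $k$ unpinned classes, so the partition is a pairing and the quotient is a tree. Paired edges must have equal labels, so no unpinned vertex is in the pinned class.

Every pinned edge of the first copy lies on a path between two pinned leaves. This path becomes a closed walk in the quotient tree, so its edges are paired among themselves. But if the two copies share a quotient edge, they share the path from the pinned class to that edge. They then share a pinned edge, a contradiction.

We may therefore replace these pieces by their means, with an $L^2$ error $o(1)$ by Hölder's inequality. The last assertion holds because the columns are i.i.d. ∎

### B. Approximate solutions

Assume that $\delta\neq\psi=\psi(\rho)$. Assume also that the empirical law of $\sigma$ converges to that of a variable $\varsigma$, independent of $Z$, with $\Pr[\varsigma\ne0]=\rho$. The minimizer $\alpha$ in (2) is positive. Stationarity and Gaussian integration by parts give
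$$\rho\alpha=(1-\rho)\mathbb E(|Z|-\alpha)_+,\qquad\psi=\rho+(1-\rho)\Pr[|Z|>\alpha]. \tag{7}$$
Put $c_0=\min(1,\delta/\psi)$, and define $\alpha'>\alpha$ by $c_0^2(\psi+\rho(\alpha'^2-\alpha^2))=\delta$. Let
$$F(x,\varsigma)=\begin{cases}c_0(x-\alpha'\varsigma),&\varsigma\ne0,\\c_0\operatorname{sgn}(x)(|x|-\alpha)_+,&\varsigma=0.\end{cases}$$
Evaluating at $(Z,\varsigma)$, with derivatives taken in $x$, we get
$$\mathbb EF^2=\delta,\qquad\mathbb EF'=c_0\psi,\qquad\mathbb EF'^2=c_0^2\psi<\delta. \tag{8}$$

**Lemma 3.7:** For each $\varepsilon>0$, there are polynomials $f(\cdot,\varsigma)$ with $\mathbb E(f-F)^2\le\varepsilon^2$ and plain tree vectors $g,u$ such that:

(a) the expected empirical moments of $(g_j,\sigma_j)$ converge to the moments of $(Z,\varsigma)$;

(b) $\limsup N^{-1}\mathbb E|A^Tu-g+f(g,\sigma)|^2\le\varepsilon^2$;

(c) if $\delta<\psi$, then $\limsup N^{-1}\mathbb E|Af(g,\sigma)|^2\le\varepsilon^2$.

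*Proof:* Truncate the Hermite series of $F$ and rescale so that $\mathbb Ef^2=\delta$. As the degree grows, $f\to F$ and $f'\to F'$ in $L^2$. By (8), we may assume that $\mathbb Ef'^2<\delta$. If $\delta<\psi$, we may also take $\beta=\mathbb Ef'/\delta$ arbitrarily close to 1. Start from $y^0=\sqrt\delta\,\mathbf 1$ and $u^{-1}=0$, and define the plain tree vectors
$$u^t=-Ay^t+\beta u^{t-1},\qquad g^{t+1}=A^Tu^t+y^t,\qquad y^{t+1}=f(g^{t+1},\sigma). \tag{9}$$
Define centered Gaussian sequences $(G^t)$ and $(U^t)$, independent of $\varsigma$, by
$$\mathbb EG^{r+1}G^{t+1}=\mathbb EU^rU^t=\delta^{-1}\mathbb EV^rV^t,\qquad V^0=\sqrt\delta,\quad V^t=f(G^t,\varsigma).$$

We use the state evolution theorem [5, Thm. 1 and Cor. 2]. It assumes that $A$ is Gaussian, $f$ is Lipschitz, the above variances are positive, and step $t$ uses the coefficient $\mathbb Ef'(G^t,\varsigma)/\delta$ in place of $\beta$. It states that the empirical laws of $(\sigma_j,g^1_j,\dots,g^t_j)$ and $(u^0_i,\dots,u^t_i)$ then converge in probability, with second moments, to those of $(\varsigma,G^1,\dots,G^t)$ and $(U^0,\dots,U^t)$.

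For our polynomial $f$, all the variances are 1. Keep $A$ Gaussian and apply the theorem to $f_R$, obtained by clipping the argument of $f$ to $[-R,R]$. Its covariances and coefficients tend to those for $f$ as $R\to\infty$. Its iterates $g^{t,R}$ satisfy
$$|f(g^t)-f_R(g^{t,R})|\le|(f-f_{R'})(g^t)|+\operatorname{Lip}(f_{R'})\,|g^t-g^{t,R}|+|(f_{R'}-f_R)(g^{t,R})|.$$
Divide by $\sqrt N$, and let $N$, $R$, $R'$ tend to infinity in that order. The three terms vanish in probability, respectively by the moment bounds of Lemma 3.5, by induction on $t$, and by state evolution. Since $|A|=O(1)$ in probability, the induction continues through (9).

Thus the empirical laws converge for $f$ as well. Lemma 3.5 gives uniform integrability, hence convergence of all expected moments. It also transfers these limits to every array. This proves (a) for each $g^t$.

The correlations $\varrho_t=\mathbb EG^tG^{t+1}=\mathbb EU^{t-1}U^t$ obey $\varrho_{t+1}=\Psi(\varrho_t)$. By the Hermite expansion, $\Psi$ is a polynomial with nonnegative coefficients, with $\Psi(1)=1$ and $\Psi'(1)=\mathbb Ef'^2/\delta<1$. It is a contraction of $[-1,1]$, so $\varrho_t\to1$. Finally,
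$$A^Tu^t-g^t+y^t=g^{t+1}-g^t,\qquad Ay^t=\beta u^{t-1}-u^t.$$
Taking $g=g^t$ and $u=u^t$ for a large fixed $t$ proves (b) and (c). ∎

### C. Exact correction

Here no proportionality is assumed. Write $M=M_0+m\le N$, with $M_0,m\ge\log N$. Let $\sqrt{M_0}A$ be a split $M_0\times N$ array, and put $H=I-A_S^TA_S/5$. For a fixed $\vartheta\in(0,1)$, set
$$\mu=\vartheta^{-1/4},\qquad P=\frac{2(\gamma+10)}{\log\mu}\log N,\qquad n=\lfloor P/2\rfloor.$$

**Proposition 3.8:** There is $c>0$, depending only on the source, $\vartheta$ and $\gamma$, with the following property. Fix $\eta\in(0,1]$ and $D_0\ge0$. Suppose that $\|H\|_P\le\vartheta$. Let $r_1,\dots,r_n\in\mathbb R^N$ be polynomials in $A$ with $\deg r_k\le D_0k$ and
$$\sum_{k=1}^n\mu^{2k}\|r_k\|_{P/k}\le c\,\eta\sqrt{m/\log(eN/m)}. \tag{10}$$
Let $X$ match the ideal matrix to order $(D_0+3)P$, and evaluate the $r_k$ on its first $M_0$ rows divided by $\sqrt{M_0}$. Then for large $N$, with probability at least $1-N^{-\gamma-1}$, $X_S$ is injective and the row space of $X$ contains a vector
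$$\sum_kr_k+\xi,\qquad\xi_S=0,\quad|\xi|_\infty\le\eta.$$

*Proof:* The proof has six parts.

**1) Independent blocks.** Let $T$ be the least integer with $3^T>n$. Below the first $M_0$ rows, select blocks $B_1,\dots,B_T$ of $m_t=\lceil m/(4t^2)\rceil$ consecutive rows. Leave $\lceil2\log_2\log N\rceil$ unused rows before each block and after the last. They fit because $T=O(\log\log N)$.

By Lemma 2.1, the retained entries of the ideal matrix have the same moments up to order $\log^2N$ as independent split arrays $\sqrt{M_0}A,B_1,\dots,B_T$. All norms $\|\cdot\|_p$ below refer to this independent model.

**2) One step.** Put $W_t=B_t^TB_t/m_t-I$. For $q\ge2$ and a matrix $L$, put
$$\omega_q=\sqrt q\,N^{1/q},\qquad\mathcal N_q(L)=|L|_{2\to\infty}+\frac{\sqrt{\log N}}{\omega_q}|L|_{2\to q}.$$
The minimum of $\omega_q$ is $\sqrt{2e\log N}$, attained at $q=2\log N$. We claim that for deterministic $L\in\mathbb R^{N\times N}$ and $r\in\mathbb R^N$, and for $p\le P$,
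$$\big\|\,|LW_tr|_q\big\|_p\le Ct^2m^{-1/2}\,|r|\,\omega_q\,\mathcal N_q(L). \tag{11}$$

Take $|r|=1$, and let $\Theta=1+|B_tr|/\sqrt{m_t}$. The vector $\xi'=\sqrt{m_t}\,W_tr/\Theta$ is sub-gaussian. Indeed, for unit $y$ and $u\le4\sqrt{m_t}$, the tail bound follows from (5) applied to $\langle y,W_tr\rangle$. For larger $u$ it follows from Lemma 2.4, because $|\langle y,\xi'\rangle|\le|B_ty|+\sqrt{m_t}$ and $\mathbb E|B_ty|\le\sqrt{m_t}$. Moreover, $\mathbb E|L\Gamma|_q\le\omega_q|L|_{2\to\infty}$ and $\|\Theta\|_{2P}\le Ct$. So (6) and Cauchy–Schwarz give (11).

To preserve the coordinates in $S$, we use the terms of a Neumann series:
$$\Pi_0y=y_{S^c},\qquad\Pi_ly=-\tfrac15\left(A^TA_SH^{l-1}y_S\right)_{S^c}\quad(l\ge1).$$
By Chevet's inequality [21, Sec. 8.7], a standard Gaussian $N\times M_0$ matrix has expected $2\to q$ norm at most $\sqrt{M_0}+\omega_q$. With (6), this yields $\|\,|A^T|_{2\to q}\|_{2P}\le C\omega_q/\sqrt{\log N}$. The case $q=2\log N$ also bounds the $2\to\infty$ norm, so $\|\mathcal N_q(A^T)\|_{2P}\le C$. Since $|A_S|^2\le5(1+|H|)$, Hölder's inequality gives, uniformly in $q$,
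$$\mathcal N_q(\Pi_0)\le2,\qquad\|\mathcal N_q(\Pi_l)\|_{P/l}\le C\vartheta^l. \tag{12}$$

**3) The power series.** Put $\nu=\lceil\log(eN/m)\rceil$ and
$$\chi(x)=\int_0^xe^{-\nu y^2}\sum_{i<\nu}\frac{(\nu y^2)^i}{i!}\,dy.$$
The integrand equals $\Pr[\Lambda>\nu y^2]$, where $\Lambda$ has the Gamma law of shape $\nu$ and scale 1. Hence $|\chi|\le\mathbb E\sqrt{\Lambda/\nu}\le1$ on $\mathbb R$. Comparing coefficients with those of $e^{2\nu y^2}$ gives, for complex $x$,
$$\chi(x)=x+\sum_{l\ge\nu}c_lx^{2l+1},\qquad|c_l|\le\frac{(2\nu)^l}{l!},\qquad|\chi(x)|\le|x|e^{2\nu|x|^2}. \tag{13}$$

Let $\eta_t=\eta/(4t^2)$. Work with vector power series in $\lambda$, modulo $\lambda^{n+1}$. Start from $r^1=\sum_kr_k\lambda^k$ and define, with $\chi$ acting entrywise,
$$g^t=\Big(\sum_{l\ge0}\lambda^l\Pi_l\Big)W_tr^t,\qquad r^{t+1}=\eta_t\chi(g^t/\eta_t)-g^t. \tag{14}$$
Write $g^t_k$ and $r^t_k$ for the coefficients. Both $g^t$ and $r^{t+1}$ vanish on $S$. The series $r^t$ depends only on $A,B_1,\dots,B_{t-1}$. It is divisible by $\lambda^{3^{t-1}}$, so $r^{T+1}=0$.

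With $D_1=D_0+3$, induction gives
$$\deg r^t_k\le D_1k-3,\qquad\deg g^t_k\le D_1k-1.$$
Indeed, $W_t$ has degree 2, $\Pi_l$ has degree $2l$, and each term of $r^{t+1}$ contains at least three coefficients of $g^t$.

**4) Size of the coefficients.** Define
$$a_t=m^{-1/2}\sum_k\mu^{2k}\|r^t_k\|_{P/k},\qquad\tau_t=\sum_k\mu^{2k}\sup_{q\ge2}\frac{\|\,|g^t_k|_q\|_{P/k}}{\omega_q},\qquad\zeta_t=\frac{\sqrt\nu\,\tau_t}{\eta_t}.$$
Apply (11) to $\Pi_lW_tr^t_{k-l}$, conditionally on $A,B_1,\dots,B_{t-1}$. Then use (12) and Hölder's inequality with $k/P=l/P+(k-l)/P$. Since $\mu^2\vartheta<1$, summation gives
$$\tau_t\le C_1t^2a_t.$$

An entrywise product of $2l+1$ vectors has Euclidean norm at most the product of their $\ell_{4l+2}$ norms. Also
$$\omega_{4l+2}^{2l+1}\le50^l\,l!\,\sqrt N,\qquad\sqrt{N/m}\le2^l\quad(l\ge\nu).$$
Expand (14) by (13), and use Hölder's inequality with $k/P=\sum_ik_i/P$. This gives
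$$a_{t+1}\le\tau_t\sum_{l\ge\nu}(200\zeta_t^2)^l.$$
If $\zeta_t\le1/20$, it follows that $a_{t+1}\le400\zeta_t^2\tau_t$ and
$$\zeta_{t+1}\le1600\,C_1(t+1)^2\zeta_t^3.$$
By (10), $\zeta_1\le6C_1c$. For small $c$, induction gives $\zeta_t\le2^{1-t}\cdot6C_1c\le1/20$ for all $t$. In particular $a_t,\tau_t\le1$.

**5) Passage to $X$.** Let $y$ be a scalar or vector polynomial of degree at most $D_1k$, with $k\le n$. Choose an even $p\in[P/(2k),P/k]$. Then $|y|^p$ is a polynomial of degree at most $D_1P$, so Markov's inequality gives
$$\Pr\left[|y(X)|>\mu^k\|y\|_{P/k}\right]\le\mu^{-P/2}=N^{-\gamma-10}. \tag{15}$$
For even $p$ we have $|H|^p\le\operatorname{tr}H^p\le N|H|^p$, so the same argument gives
$$\Pr[|H(X)|>\mu\vartheta]\le N^{-\gamma-9}. \tag{16}$$

From now on, everything is evaluated on $X$. By a union bound, the following hold for all $t,k,j$ with probability at least $1-N^{-\gamma-1}$:
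$$\sum_k\mu^k|g^t_{k,j}|\le3\tau_t\sqrt{\log N},\quad|W_tr^t_k|\le N\mu^{-k},\quad|H|\le\mu^{-1},\quad|A^T|_{2\to\infty}\le C. \tag{17}$$
The second bound uses (11) with $L=I$ and $q=2$. The third shows that $X_S$ is injective.

**6) Summation.** Fix $t,j$, and let $G(\lambda)=\sum_{k\le n}g^t_{k,j}\lambda^k$. By (13) and (17), on the circle $|\lambda|=\mu$ the entire function $\eta_t\chi(G(\lambda)/\eta_t)$ has modulus at most
$$3\sqrt{\log N}\,N^{18\zeta_t^2}\le N.$$
At $\lambda=1$ its modulus is at most $\eta_t$, because $G(1)$ is real. Its Taylor coefficients up to order $n$ are $g^t_{k,j}+r^{t+1}_{k,j}$. Cauchy's estimate for the remaining coefficients gives
$$\Big|\sum_{k\le n}(g^t_k+r^{t+1}_k)\Big|_\infty\le\eta_t+CN\mu^{-n}. \tag{18}$$

For any $y$ and $i\ge0$, the definition of the $\Pi_l$ gives
$$\sum_{l\le i}\Pi_ly+H^iy_S=y-\tfrac15A^TA_S\sum_{l<i}H^ly_S.$$
The right side equals $y$ modulo the row space of $X$. Also $r+W_tr$ lies in the row space for every $r$. Take $y=W_tr^t_k$ and $i=n-k$, and sum over $k$ and $t$. Since $r^{T+1}=0$, the row space contains
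$$\sum_kr_k+\sum_{t,k}(g^t_k+r^{t+1}_k)+y^*,\qquad y^*=\sum_{t,k}H^{n-k}(W_tr^t_k)_S.$$

By (17), $|y^*|\le TnN\mu^{-n}=o(1)$. Subtract the row-space vector $A^TA_S(A_S^TA_S)^{-1}y^*$. This removes $y^*$ on $S$ and, by (17), changes the other coordinates by $o(1)$. The result follows from (18) and $\sum_t\eta_t<\eta/2$. ∎

### D. Proofs of the theorems

*Proof for Theorem 3.2:* Take $M_0=\lceil M/2\rceil$ and $\vartheta=9/10$. We have $s\log(eN/s)\ge\max(s,\log N)$. For large $C$, Lemma 2.5(a) thus gives $\|A_S^TA_S-I\|_P\le1/2$, and so $\|H\|_P\le\vartheta$.

Take $r_1=\sigma$, $r_k=0$ for $k>1$, and $\eta=1/2$. Since $m\ge s$, condition (10) holds for large $C$. Proposition 3.8 gives injectivity and the certificate $\sigma+\xi$. ∎

*Proof for Theorem 3.1:* If no constant $C$ worked, a diagonal choice would give a sequence of counterexamples whose matching order, divided by $\log N$, tends to infinity. It suffices to prove the conclusion along a subsequence of any such sequence. We may therefore use all moments of order $O(\log N)$, and assume that the empirical law of $\sigma$ converges.

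**1) Success.** Choose $\delta_0\in(\psi,\delta)$, put $M_0=\lfloor\delta_0N\rfloor$, and let $\sqrt{M_0}A$ be a split array. By (7), $\rho<\delta_0$, so Lemma 2.5(b) provides $\vartheta$ with $\|H\|_P\le\vartheta$.

Apply Lemma 3.7 with $\delta_0$ in place of $\delta$, so that $c_0=1$. Put
$$\eta=(1-\alpha/\alpha')/3,\qquad z=A^Tu/\alpha'.$$
The right side of (10) is at least $c_*\sqrt N$, with $c_*>0$ independent of $\varepsilon$. The constants in $O(\varepsilon)$ below are also independent of $\varepsilon$.

The vector $z^*=(g-F(g,\sigma))/\alpha'$ equals $\sigma$ on $S$ and is bounded by $1-3\eta$ elsewhere. The Gaussian law is determined by its moments, so Lemma 3.7(a) extends to continuous test functions of polynomial growth. Together with (b), this gives $\|z-z^*\|_2=O(\varepsilon)\sqrt N$.

Apply Lemma 3.6 to $z$. Along a subsequence, $Q_N\to Q$, and for $j\notin S$ the vector $h_j$ converges in law, with all moments, to some $h$. Then $Q(h)$ is within $O(\varepsilon)$ in $L^2$ of its clipping to $[-1+3\eta,1-3\eta]$. Extend the clipped function periodically from a large cube and take a Fejér mean. This gives a real trigonometric polynomial $\varphi$ with
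$$|\varphi|\le1-3\eta,\qquad\limsup\|\varphi(h_j)-z_j\|_2=O(\varepsilon)\quad(j\notin S).$$
Let $\varphi_k$ be its homogeneous Taylor term of degree $k$. For real $y$, both $\varphi_k(y)$ and the Taylor remainder after degree $k-1$ are at most $(C_\varepsilon|y|_\infty)^k/k!$ in modulus.

For a large constant $k_0$, define
$$r_{1,j}=\begin{cases}\sigma_j-z_j,&j\in S,\\\sum_{k=0}^{k_0}\varphi_k(h_j)-z_j,&j\notin S,\end{cases}\qquad r_{k,j}=\varphi_k(h_j)\mathbf 1_{j\notin S}\quad(k_0<k\le n).$$
Set the other $r_k$ to zero. There is a constant $D_0$ with $\deg r_k\le D_0k$ and $\deg h^i\le D_0$. The tree vector $r_1$ satisfies $\|r_1\|_2=O(\varepsilon)\sqrt N$ when $k_0$ is large. Lemma 3.5, applied to its entrywise square, improves this to $\|r_1\|_P=O(\varepsilon)\sqrt N$.

For $k>k_0$, put $\Sigma_k=N^{-1}\sum_i\sum_{j\notin S}(h^i_j)^{2k}$. There are two cases.

- If $k\le P^{2/3}$, Lemma 3.6 gives $\mathbb E\Sigma_k\le(C_\varepsilon k)^k$, and Lemma 3.5 gives $\|\Sigma_k-\mathbb E\Sigma_k\|_P\le N^{-1/2+o(1)}$.
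- If $k>P^{2/3}$, Minkowski's inequality gives $\|\Sigma_k\|_{P/(2k)}\le(C_\varepsilon P)^k\le(C_\varepsilon k^{3/2})^k$.

In both cases,
$$\|r_k\|_{P/k}\le\sqrt N\,\frac{C_\varepsilon^k\,k^{3k/4}}{k!},$$
with $C_\varepsilon$ independent of $k$ and $k_0$. These bounds remain summable after multiplication by $\mu^{2k}$. Choosing $\varepsilon$ small, and then $k_0$ large, we obtain (10).

Now evaluate on $X$. By (15), $|h_j|_\infty\le C_\varepsilon\sqrt P$ for all $j\notin S$, except with probability $N^{-\gamma-1}$. On this event $\sum_{k\le n}\varphi_k(h_j)=\varphi(h_j)+o(1)$ uniformly in $j$.

Since $z$ is in the row space, Proposition 3.8 places $z+\sum_kr_k+\xi$ there too. This vector equals $\sigma$ on $S$, and its other entries are at most $1-2\eta+o(1)$ in modulus. It is a certificate, and $X_S$ is injective.

**2) Failure.** Apply Lemma 3.7 to the whole ideal matrix. Then evaluate $g$ and $y=f(g,\sigma)$ on $A=X/\sqrt M$. By Lemma 3.5 with a large fixed even $p$, any fixed finite family of averages of tree vectors is within $o(1)$ of its ideal means, except with probability $N^{-\gamma-1}$.

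The law of $(Z,\varsigma)$ is determined by its moments. Hence finitely many empirical moments control the average of a given continuous function of polynomial growth to within $\varepsilon$. Put $\Delta(y)=\langle\sigma,y\rangle+|y_{S^c}|_1$. Using (7), we obtain on the above event
$$|Ay|\le2\varepsilon\sqrt N,\qquad\frac{\Delta(y)}N\le\mathbb E\left[\varsigma F+|F|\mathbf 1_{\varsigma=0}\right]+2\varepsilon=-c_0\rho(\alpha'-\alpha)+2\varepsilon.$$

Lemma 2.5(b) and the trace argument of (16) show that the least singular value of $A$ is at least a constant, except with probability $N^{-\gamma-1}$. The projection $y'$ of $y$ onto $\ker X$ then satisfies $|y-y'|=O(\varepsilon)\sqrt N$. Since $\Delta$ is $\sqrt N$-Lipschitz, $\Delta(y')<0$ for small $\varepsilon$. For small $t>0$,
$$|v+ty'|_1=|v|_1+t\Delta(y')<|v|_1,$$
so $v$ does not solve (1). ∎

## IV. NECESSITY OF THE LOGARITHMIC ORDER

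For the Gaussian source, the order of matching in Theorem 3.1 is optimal up to a constant.

**Theorem 4.1:** Let $M/N\to\delta$ and $s/N\to\rho$, with $0<\rho<\delta<1$. There is $c>0$ such that, for each support $S$ of size $s$, some random matrix $X$ matches the Gaussian matrix to order $c\log N$ and, with probability tending to one, recovers no signal with support $S$.

*Proof:* It suffices to make $X_S$ non-injective, because the $\ell_1$ norm is affine near $v$ along vectors supported on $S$. Take a Gaussian matrix and keep its columns outside $S$. Write the remaining submatrix as $\sqrt M\,U\operatorname{diag}(\sqrt{\lambda_i})V^T$, where $U,V$ are independent Haar frames, independent of the $\lambda_i$.

Averaging a polynomial of degree at most $2k$ over $U,V$ gives a symmetric polynomial of degree at most $k$ in the $\lambda_i$. We therefore only need to move one $\lambda_i$ to zero, while keeping the others nonnegative and preserving the first $k$ power sums.

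Take an interval $\mathcal J$ inside the support of the Marchenko–Pastur law. Cut it into $2k+1$ equal parts, with $k=O(\log N)$. The empirical distribution function of the $\lambda_i$ is within $O(N^{-1/2})$, in probability, of the Marchenko–Pastur one with ratio $s/M$ [13]. So with probability tending to one, each part contains at least $R=\lfloor\sqrt N\rfloor$ eigenvalues. If this fails, change nothing.

Choose an eigenvalue $\lambda_*$ in the first part. Form $R$ disjoint groups, each with one eigenvalue from every even-numbered part. For a group, let $Q$ be the monic polynomial with these $k$ roots. Let $\widetilde Q$ be the polynomial part at infinity of
$$Q(x)(1-\lambda_*/x)^{1/R}.$$
The binomial series gives $|\widetilde Q-Q|\le C^k/R$ on $\mathcal J$. At the $k+1$ midpoints of the odd-numbered parts, $Q$ alternates in sign, and its modulus is at least $\min_i i!\,(k-i)!\,(c'/k)^k\ge(c'')^k$. If $k$ is a small enough multiple of $\log N$, then $\widetilde Q$ has the same signs there, and so has $k$ roots in $\mathcal J$.

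Compare $\log(\widetilde Q/x^k)$ with $\log(Q/x^k)$ up to order $x^{-k}$. Replacing the group by the roots of $\widetilde Q$ increases its $l$-th power sum by $\lambda_*^l/R$ for each $l\le k$. Do this for all $R$ groups, and replace $\lambda_*$ by zero. ∎

## V. CONCLUSION

Moments of order $O(\log N)$ determine the Donoho–Tanner threshold for each fixed signal, and for Gaussian moments no smaller order does. As a result, one periodic Logistic orbit stored in $O(\log^2N)$ bits has the Gaussian threshold observed in [23], and no samples have to be discarded.

The results are asymptotic and concern noiseless measurements. They do not give RIP, or the sharp constant when $s=o(N)$. Theorem 4.1 limits the order of matching and not the length of the seed, so it remains open whether $O(\log N)$ bits suffice for the Logistic map.
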